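# Polynomial-Size Scenario Trees for Multi-Stage Robust Resource Allocation under Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tasks of a temporal network can be accelerated by resources, and a planner who learns about uncertain parameters along the way can redirect the resources that are still uncommitted. Minimising the worst-case makespan is then a multi-stage robust optimisation problem. We study this problem when the $k$ parameters range over an ellipsoid in the non-negative orthant and are observed in a fixed order. The task durations are convex in the allocation, and they grow monotonically and at most proportionally with the parameters. For every fixed $\varepsilon>0$, we construct a random tree of $k^{O(1/\varepsilon^2)}$ scenarios, whatever the number of stages. One convex program on this tree yields a lower bound and, with high probability, a policy within a factor $1+\varepsilon$ of that bound. The order of the exponent is optimal among trees that depend on the ellipsoid only. The same trees give the factor $1+\varepsilon$ for multi-stage robust linear programs with covering constraints. If the order of observations depends on the decisions, in contrast, improving on the factor 2 of static allocations is $\mathcal{NP}$-hard.

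**Keywords:** Multi-Stage Robust Optimisation · Temporal Networks · Scenario Trees · Approximation Schemes

## 1 Introduction

Projects, production processes and digital circuits consist of tasks that have to wait for one another. Such a system is modelled by a *temporal network*, that is, a directed acyclic graph $G=(V,E)$ with tasks $V=\{1,\dots,n\}$, source $1$ and sink $n$. Task $i$ lasts $d_i(x;\xi)\ge0$ time units, where $x\in X\subseteq\mathbb R^q$ is a resource allocation and $\xi\in\Xi\subseteq\mathbb R^k$ is a vector of uncertain parameters. If every task starts as early as possible, the makespan is

$$M(x;\xi)=\max_{P\in\mathcal P}\ \sum_{i\in P}d_i(x;\xi),\tag{1}$$

where $\mathcal P$ is the set of paths in $G$.

Wiesemann, Kuhn and Rustem [24] minimise the worst case of (1) over *static* allocations. They prove that this problem is $\mathcal{NP}$-hard, show that constant and affine decision rules can perform poorly, and develop bounds that converge after possibly exponentially many steps. Their paper closes with the problem of *adaptive* allocations, for which they expect the known multi-stage techniques not to scale. Such allocations raise two difficulties. A policy may react to information at many stages, and its decisions may influence the order in which that information arrives.

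In this paper we separate the two difficulties for ellipsoidal uncertainty sets. The first one can be overcome. Assume that the order of observations is fixed and that the convexity, monotonicity and non-negativity conditions of Section 2.1 hold. For every fixed $\varepsilon>0$, a randomised algorithm then reduces the adaptive problem, up to a factor $1+\varepsilon$, to a convex program of polynomial size (Theorem 3.1). We do not restrict the network, the number of resources, the correlations between parameters or the number of stages. To our knowledge, the best earlier guarantee in this generality is the factor 2 that follows from the symmetry of the ellipsoid. The second difficulty cannot be overcome: if the order of observations depends on the decisions, the factor 2 is optimal unless $\mathcal P=\mathcal{NP}$ (Theorem 2.2).

The positive result rests on a property of ellipsoids that does not involve networks (Theorem 5.1). It is classical that $k^{O(1/\varepsilon^2)}$ points of an ellipsoid approximate all of its points in every coordinate, up to $\varepsilon$ times the width of that coordinate. We show that, if we allow randomisation, the same order of magnitude suffices when the approximating point has to be chosen one coordinate at a time, without knowledge of the later coordinates. This property applies to multi-stage robust convex problems in general.

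The paper proceeds as follows. Section 2 defines the problem, reviews earlier work and proves the hardness results. Section 3 introduces the scenario problem and states the main theorem. Section 4 develops the tracking procedure at the core of the proof, and Section 5 turns it into lower and upper bounds. Section 6 treats other multi-stage problems, and Section 7 concludes.

**Notation** We write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ and $\|\cdot\|$ for the Euclidean norm. The unit ball of $\mathbb R^m$ is $\mathbb B^m$, the vector of all ones is $\mathrm e$, and $\mathrm e^j$ is the $j$th basis vector. Vector inequalities hold component-wise. A map $\pi$ between subsets of $\mathbb R^k$ is *non-anticipative* if $\pi(\xi)_{[t]}$ depends only on $\xi_{[t]}$ for every $t$. Our operation counts refer to real arithmetic in which elementary functions and Gaussian or uniform samples have unit cost. The hardness results refer to Turing machines.

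## 2 Adaptive Resource Allocations

We first formulate the problem and our assumptions. Section 2.2 explains why existing methods do not give near-optimal policies in polynomial time, and Section 2.3 establishes the limits of what can be achieved.

### 2.1 The Adaptive Resource Allocation Problem

The parameters are observed in the order $\xi_1,\dots,\xi_k$. Component $x_j$ of the allocation is committed when the first $k_j\in\{0,\dots,k\}$ parameters are known. For $S\subseteq\Xi$, a *policy on $S$* is a function $x:S\to X$ such that $x_j(\xi)$ depends only on $\xi_{[k_j]}$. We denote the set of these policies by $\mathcal X(S)$. The *multi-stage robust resource allocation problem* is

$$\tau^*=\inf_{x\in\mathcal X(\Xi)}\ \sup_{\xi\in\Xi}\ M(x(\xi);\xi).\tag{$\mathcal{MRTN}$}$$

The problem can have up to $k+1$ stages. If all $k_j$ vanish, it is the static problem of [24].

A fixed order of observations arises in projects with review meetings. The meetings form a chain of dummy tasks in $G$. Each meeting succeeds the tasks on which it receives reports, and it precedes the tasks whose resources it commits. Other tasks may run across meetings.

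We make the following assumptions.

**(A1) Convexity.** $X$ is nonempty, compact and convex, and each $d_i(\cdot\,;\xi)$ is continuous and convex.

**(A2) Proportional Growth.** If $\xi,\xi'\in\Xi$ and $\lambda\ge1$ satisfy $\xi\le\lambda\xi'$, then $d_i(x;\xi)\le\lambda\,d_i(x;\xi')$ for all $i\in V$ and $x\in X$.

**(A3) Ellipsoidal Uncertainty.** $\Xi=\mathcal E\cap K$, where $\mathcal E=\{\mu+\Sigma u:\|u\|\le1\}$ and $K\subseteq\mathbb R^k_+$ is a polyhedron. For some $\kappa\ge1$, $K$ contains the box $\{\xi:|\xi_i-\mu_i|\le\sigma_i/\kappa\ \forall i\}$, where $\sigma_i$ is the norm of the $i$th row of $\Sigma$.

Assumptions (A1) and (A2) allow for all durations $d_i(x;\xi)=f_{i0}(x)+\sum_j\xi_jf_{ij}(x)$ with non-negative, continuous and convex $f_{ij}$. An example is $d_i(x;\xi)=\xi_i/x_i$, where $\xi_i$ is an uncertain work content and $x_i$ is bounded away from zero. By (1), the makespan inherits both properties from the durations.

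The main case of (A3) is an arbitrary, possibly degenerate ellipsoid $\Xi\subseteq\mathbb R^k_+$, for which we take $K=\mathbb R^k_+$ and $\kappa=1$. Larger values of $\kappa$ allow the ellipsoid to be truncated by the orthant or by a box.

### 2.2 Literature Review

The basic guarantee for symmetric uncertainty sets is due to Bertsimas and Goyal [4], and it was extended to several stages by Bertsimas, Goyal and Sun [5]. In our setting it takes the following form.

**Observation 2.1** *Assume (A1) and (A2), and let $\Xi\subseteq\mathbb R^k_+$ be an ellipsoid. A static allocation that minimises $M(\cdot\,;\mu)$ has a worst-case makespan of at most $2\tau^*$.*

Indeed, $\xi\le2\mu$ on $\Xi$, and every policy has to cope with the scenario $\mu$.

Affine decision rules [3] have been applied to project networks in [9]. The following Euclidean version of Example 2.2 in [24] shows that they do not improve the factor 2.

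**Example 2.1** Consider $Q$ layers in series, separated by dummy tasks. Layer $j$ consists of two parallel tasks with durations $1\pm u_j$, where $u\in\mathbb B^Q$. The worst-case makespan is $Q+\sqrt Q$. If the start times are affine in $u$, then the time reserved for layer $j$ is an affine function that is at least 2 at $u=\pm\mathrm e^j$, and hence at $u=0$. Affine rules therefore yield at least $2Q$. ∎

Thomä, Walther and Schiffer [23] construct piecewise affine policies for multi-stage covering problems from non-anticipative maps that dominate the uncertain parameters. They treat general uncertainty sets and obtain the factor $O(\sqrt k)$. Proposition 5.1 below is an averaged form of their notion of domination. Adaptive partitioning [21] and robust dual dynamic programming [11] can produce better policies, but they come without polynomial bounds on the effort. The approximation schemes of [13] concern budgeted uncertainty and low-dimensional dynamic programs, such as single-item inventory control.

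Lower bounds are commonly obtained by restricting a problem to finitely many scenarios [12, 14]. For static allocations, any fine net of $\Xi$ gives a tight bound. Maurey's sampling argument provides nets with $k^{O(1/\varepsilon^2)}$ points [19, 25], and Barman [1] uses the same argument to approximate bilinear programs. For adaptive allocations, however, a net can be useless.

**Example 2.2** Let $\xi=(1+u_1,1+u_2,1-u_2)$ with $u\in\mathbb B^2$. After observing $\xi_1$, we choose $x\in\mathbb R^2_+$ with $x_1+x_2\le1$. Two parallel tasks last $2(1-x_1)\xi_2$ and $2(1-x_2)\xi_3$. The scenarios $u=\pm\mathrm e^2$ are indistinguishable when $x$ is chosen, so $\tau^*\ge2$. Now let $S\subseteq\Xi$ be an arbitrarily fine net whose points have distinct first components. Then $x=(\xi_2,\xi_3)/2$ is a policy on $S$, and its makespan is $1-u_2^2\le1$. ∎

Scenarios must therefore share their histories exactly, that is, they must form a tree. Trees that are built stage by stage grow exponentially with the horizon; see [18] for recent bounds in the stochastic setting. The online argument of [25] and the sequential covers of [22] do produce approximations one coordinate at a time. The resulting sequences need not belong to $\Xi$, however, and so they do not provide lower bounds.

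### 2.3 Complexity Analysis

We first show that an exponent of order $1/\varepsilon^2$ is to be expected even if there is nothing to decide. The Gap Exponential Time Hypothesis (Gap-ETH) [10, 15] asserts that exponential time is needed, even by randomised algorithms, to distinguish satisfiable 3-CNF formulae with linearly many clauses from those in which every assignment violates some constant fraction of the clauses. The linear-size reductions of [17] turn it into the following statement. There are $c_0,\delta_0\in(0,1)$ such that the maximum cut of a multigraph with $N$ edges cannot be estimated to relative error $\delta_0$ in time $O(2^{c_0N})$.

**Theorem 2.1** *Under Gap-ETH, there is $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm estimates $\tau^*$ to relative error $\varepsilon$ in time $O(L^{c/\varepsilon^2})$ on inputs of length $L$. This holds even if $X$ is a singleton, $\Xi\subseteq\mathbb R^k_+$ is an ellipsoid and every nonzero duration is a component of $\xi$.*

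**Proof** Take a multigraph with $N$ edges, no loops and no isolated vertices. Let $\mathrm{mc}\ge N/2$ be its maximum cut and $B$ its oriented edge-vertex incidence matrix. The maximum of $\|B\chi\|$ over all sign vectors $\chi$ is $2\sqrt{\mathrm{mc}}$.

Set $Q=\lfloor(\delta_0/(12\varepsilon))^2\rfloor$ and assume that $N\geq Q$. Split the vertices into $Q$ groups of size at most $\lceil2N/Q\rceil$. Let $\Delta_j$ be the sum of the degrees in group $j$, and put $m_j=\lceil\sqrt{2\Delta_j}\rceil$. Layer $j$ of the network contains one task for each sign vector $\chi$ on group $j$, extended by zeros. This task has the parameter and duration $m_j+(B\chi)^\top u$, where $u\in\mathbb B^N$. The parameter is non-negative because $\|B\chi\|^2\le2\Delta_j$. We join consecutive layers completely and add a dummy source and sink. Then

$$\tau^*=\sum_jm_j+2\sqrt{\mathrm{mc}},\qquad\sum_jm_j\le Q+2\sqrt{QN}\le3\sqrt Q\cdot2\sqrt{\mathrm{mc}}.$$

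A relative error of $\varepsilon$ in $\tau^*$ thus becomes a relative error of at most $4\varepsilon\sqrt Q\le\delta_0/3$ in $\sqrt{\mathrm{mc}}$, and of at most $\delta_0$ in $\mathrm{mc}$. For large $N$, the instance is constructed in time $2^{O(\varepsilon^2N)}$. The assumed algorithm would estimate $\mathrm{mc}$ in time $2^{O((c+\varepsilon^2)N)}$, which is impossible for small $c$ and $\varepsilon$. ∎

Next we show that the fixed order of observations cannot be dispensed with. In the *event-driven* variant of $\mathcal{MRTN}$, the planner observes task completions as they occur, and nothing else. A task may be started at any time after its predecessors are complete, and its allocation is committed at that time. The resulting allocation must lie in $X$. Decision-dependent observations are known to cause hardness in other models [8, 26]. Here we can determine the exact threshold.

**Theorem 2.2** *Consider the event-driven variant under (A1) and (A2), with an ellipsoid $\Xi\subseteq\mathbb R^k_+$. A static allocation attains the factor 2, and it is $\mathcal{NP}$-hard to approximate the optimal value within any constant factor smaller than 2.*

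**Proof** The argument for Observation 2.1 proves the first claim. For every fixed $\delta\in(0,1)$, it is $\mathcal{NP}$-hard to distinguish set systems that have a cover of size $Q$ from those that have no cover of size at most $Q/\delta$ [2]. Given a set system, introduce parameters $\xi_j^\pm=1\pm u_j$ for the elements $j$, where $\|u\|\le1$. Between a dummy source and sink, place the following tasks.

- Each set $F$ has a task of duration $1-x_F$, where $x_F\in[0,1]$ and $\sum_Fx_F\le Q$.
- For each $j\in F$, the task of $F$ has a successor of duration $\delta\xi_j^+$.
- Each element $j$ has two tasks $j^\pm$ of duration $2(1-x_j^\pm)\xi_j^\pm$, where $x_j^\pm\ge0$ and $x_j^++x_j^-\le1$. Their only predecessor is the source.

If there is a cover of size $Q$, set $x_F=1$ on the cover and $x_F=0$ elsewhere. Start the tasks of the first two types as early as possible. Then $u$ is known at time $2\delta$. At that time, start all $j^\pm$ with $x_j^\pm=\xi_j^\pm/2$. These tasks last $1-u_j^2$, so the makespan is at most $1+2\delta$.

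Assume now that there is no cover of size at most $Q/\delta$, and run any policy on $u=0$. The sets whose tasks finish before time $1-\delta$ satisfy $x_F>\delta$, so they leave some element $j$ uncovered. Suppose that $j^+$ is started first among $j^\pm$; the other case is analogous. If it starts at time $1-\delta$ or later, the makespan is at least $2-\delta$, because one of $j^\pm$ lasts at least one time unit.

Otherwise, no task whose duration involves $u_j$ has been started before $j^+$. The policy therefore chooses the same $x_j^+$ for $u=\pm\mathrm e^j$. If $x_j^+\le1/2$, then $j^+$ lasts at least 2 for $u=\mathrm e^j$. If $x_j^+>1/2$, then $j^-$ lasts at least 2 for $u=-\mathrm e^j$. The optimal value is thus at least $2-\delta$, and $(2-\delta)/(1+2\delta)\to2$ as $\delta\to0$. ∎

## 3 Scenario-Wise Problem Formulation

We return to a fixed order of observations. For a finite set $S\subseteq\Xi$, the restriction of $\mathcal{MRTN}$ to $S$ is

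$$\begin{aligned}\tau(S)=\min\ \ &\tau\\ \text{s.t.}\ \ &x(\xi)\in X,\quad y(\xi)\in\mathbb R^n_+&&\forall\,\xi\in S,\\ &\tau\ge y_n(\xi)+d_n(x(\xi);\xi)&&\forall\,\xi\in S,\\ &y_j(\xi)\ge y_i(\xi)+d_i(x(\xi);\xi)&&\forall\,\xi\in S,\ (i,j)\in E,\\ &x_j(\xi)=x_j(\xi')&&\forall\,j,\ \forall\,\xi,\xi'\in S:\ \xi_{[k_j]}=\xi'_{[k_j]}.\end{aligned}\tag{$\mathcal{SRTN}$}$$

The variables $y$ are start times and only serve to express (1). The problem consists of $|S|$ copies of the deterministic problem, linked by linear equations. It is convex under (A1), and it is a linear program if $X$ is a polytope and the durations are piecewise linear in $x$. Since every policy on $\Xi$ restricts to a policy on $S$, we always have $\tau(S)\le\tau^*$.

To state our main result, we put

$$\Phi(k,\varepsilon,\beta)=(2/\varepsilon)^{C/\varepsilon^3}\,(2k)^{C/\varepsilon^2}\,\ln(2/\beta),$$

where $C$ is an absolute constant that may differ between statements.

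**Theorem 3.1** *Let $\Xi$ satisfy (A3), and let $\varepsilon,\beta\in(0,1/2]$. From $\Xi$, $\varepsilon$ and $\beta$ alone, a randomised algorithm constructs a set $S\subseteq\Xi$ and non-anticipative maps $\pi_1,\dots,\pi_R:\Xi\to S$ with $R,|S|\le\Phi(k,\varepsilon/\kappa,\beta)$. The number of operations needed to construct $S$ and to evaluate the maps is polynomial in this bound and in the size of the description of $\Xi$.*

*With probability at least $1-\beta$, the following holds simultaneously for all networks, all $X$ and $d$ satisfying (A1) and (A2), and all indices $k_1,\dots,k_q$. If $(x,y,\tau)$ is feasible in $\mathcal{SRTN}$, then*

$$\overline x(\xi)=\frac1R\sum_{r=1}^Rx(\pi_r(\xi))\tag{2}$$

*is a policy on $\Xi$ with worst-case makespan at most $(1+\varepsilon)\tau$. In particular,*

$$\tau(S)\le\tau^*\le(1+\varepsilon)\,\tau(S).$$

For fixed $\varepsilon$ and $\kappa$, the size of $\mathcal{SRTN}$ is therefore polynomial, even if a decision is taken after every single observation. The appendix shows, without any complexity assumption, that a set $S$ which serves all networks may need $k^{\Omega(1/\varepsilon^2)}$ elements. The next two sections prove the theorem.

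## 4 Non-Anticipative Tracking

Let $\mathcal A\subseteq\mathbb R^m$ be a set of $N$ unit vectors with $\mathcal A=-\mathcal A$. A point $u\in\mathbb B^m$ is revealed one coordinate at a time. We wish to follow it with a point of $\mathbb B^m$ that has nearly the same inner product with every $a\in\mathcal A$ and that comes from a short list.

We think of an observer who sees $u$ and sends occasional messages to a follower. If the messages contain $O(\ln N)$ bits in total, the follower has only polynomially many trajectories. The follower moves along a weighted average of the directions $a$, and it increases the weights of the directions in which it lags behind. This is the exponential weights method with estimated gains [6] and a second-order penalty in the spirit of [7].

The difficulty is that our procedure updates the weights on the order of $\ln N$ times. An average message can thus contain only a constant number of bits, which is too little to name either a direction or a point in time. We replace directions with the signs of random measurements, and we measure time on a clock that is derived from the current weights.

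### 4.1 The Tracking Algorithm

The first ingredient is an estimator from one-bit compressed sensing; compare [20].

**Lemma 4.1** *Let $y\in\mathbb R^m$, and let $r\ge8\|y\|^2$ be a positive integer. Let $z_1,\dots,z_r$ be standard Gaussian vectors and $\omega_1,\dots,\omega_r$ be uniform on $[0,1]$, all independent. There are signs $\chi_j=\chi_j(y,z_j,\omega_j)\in\{-1,1\}$ such that $\widehat y=\frac1{2\sqrt r}\sum_j\chi_jz_j$ satisfies*

$$\mathbb E\exp\big(b^\top(\widehat y-y)\big)\le\exp(\|b\|^2/2)\qquad\forall\,b\in\mathbb R^m.$$

**Proof** Put $\theta=\sqrt{2\pi/r}\,\|y\|\le1$ and $\operatorname{sgn}0=1$. Let $\chi_j=\operatorname{sgn}(z_j^\top y)$ if $\omega_j\le(1+\theta)/2$, and let $\chi_j$ be the opposite sign otherwise. For $y\ne0$ we have $\mathbb E[\chi_jz_j]=\theta\sqrt{2/\pi}\,y/\|y\|=2y/\sqrt r$, and for $y=0$ the mean vanishes. Hence $\mathbb E\,\widehat y=y$.

Let $Y=\chi_jb^\top z_j/(2\sqrt r)$, and let $Y'$ be an independent copy. Jensen's inequality, symmetry and the convexity of $\cosh$ give

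$$\mathbb E\exp(Y-\mathbb EY)\le\mathbb E\cosh(Y-Y')\le\mathbb E\cosh(2Y)=\exp\big(\|b\|^2/(2r)\big).$$

The last step holds because $\cosh$ is even, so the sign $\chi_j$ drops out. Multiplying over $j$ proves the claim. ∎

It is convenient to work in continuous time. We identify $a\in\mathbb R^m$ with the step function $a(t)=a_{\lceil t\rceil}$ on $(0,m]$. For an interval $I$, let $I_i=I\cap(i-1,i]$. For a step function $f$ with arbitrary breakpoints, define $f^I\in\mathbb R^m$ by $f^I_i=|I_i|^{-1/2}\int_{I_i}f$, with $f_i^I=0$ if $|I_i|=0$. For $a\in\mathbb R^m$ we then have

$$(a^I)^\top f^I=\int_Iaf,\qquad\|a^I\|^2=\int_Ia^2,\qquad\|f^I\|^2\le\int_If^2.\tag{3}$$

Fix $\delta\in(0,1/2]$ and set

$$\ell=\ln N+\frac1\delta\ln\frac2{\delta^2},\qquad\rho=\frac{\delta^2}{32},\qquad\Lambda=\frac{4\ell}\rho,\qquad b_a=\sqrt\ell\,a.$$

We also use the damping function $D(\alpha)=2^{-\lfloor\alpha\rfloor}$ and its integral $H(\alpha)=\int_0^\alpha D$.

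**Algorithm 4.1** Tracking of $u\in\mathbb B^m$.

1. **Initialisation.** Set $s=0$ and $w_a=1/N$ for $a\in\mathcal A$.

2. **Plan.** Put $W=1+\sum_aw_a$ and $p_a=w_a/W$. For $t\in(s,m]$, define
$$\alpha_a(t)=\int_s^tb_a^2,\qquad v(t)=\frac1\delta\sum_ap_aD(\alpha_a(t))\,a(t),\qquad\gamma(t)=\sum_ap_aH(\alpha_a(t)).$$
For $j=0,1,\dots$, let $T_j$ be the set of times in $(s,m)$ at which the *clock* $\gamma$ first attains one of the values $i\rho16^{-j}$, $i=1,\dots,16^j$.

3. **Interruption.** Define
$$\zeta=\frac{\sqrt\ell}\delta(u-v),\qquad\eta(t)=\int_s^t\zeta^2,\qquad J(t)=\lfloor8\eta(t)\rfloor.$$
Let $s'$ be the smallest $t$ with $t\in T_{J(t)}$, and let $s'=m$ if there is none. Retain $v$ on the *phase* $I=(s,s']$.

4. **Update.** Apply Lemma 4.1 to $y=\zeta^I$ and $r=J(s')+1$, using fresh random variables. For $a\in\mathcal A$, set
$$\widehat g_a=(b_a^I)^\top\widehat y,\qquad w_a\to w_a\exp\big(\widehat g_a-3\alpha_a(s')\big).$$
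If $s'=m$, stop. Otherwise, set $s\to s'$ and go to Step 2.

The sets $T_j$ are finite and increasing in $j$, and $J$ is bounded on $(s,m]$. Hence $s'$ is well-defined. Lemma 4.1 is applicable because $8\|\zeta^I\|^2\le8\eta(s')<r$. The larger the accumulated error $\eta$, the finer is the grid of times at which the plan can be interrupted.

We call $c=J(s')+1$ the *charge* of the phase if $s'<m$, and we set $c=0$ if $s'=m$. The charge will measure the length of the message that ends the phase.

### 4.2 Analysis

Within a phase, let $g_a(t)=\int_s^tb_a\zeta$ be the scaled lag in direction $a$. The following deterministic inequality is the key step. It shows that every phase pays for its own message.

**Lemma 4.2** *Every phase satisfies*

$$\sum_ap_a\Big[\exp\big(g_a(s')-2\alpha_a(s')\big)-1\Big]\le\frac\ell2\int_I(u^2-v^2)-\frac{\rho c}4.\tag{4}$$

**Proof** Define

$$\widetilde g_a(t)=\int_s^tD(\alpha_a)\,b_a\zeta,\qquad F_a=\exp(g_a-2\alpha_a)-1-\widetilde g_a,\qquad F=\sum_ap_aF_a.$$

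By the definition of $v$ and the identity $2v(u-v)=u^2-v^2-(u-v)^2$,

$$\sum_ap_a\widetilde g_a(s')=\ell\int_Iv(u-v)=\frac\ell2\int_I(u^2-v^2)-\frac{\delta^2}2\eta(s').$$

Write $J=J(s')$. Since $\delta^2\eta(s')/2\ge2\rho J$, it suffices to show that

$$F(s')-2\rho J\le-\rho c/4.\tag{5}$$

We use the elementary bounds

$$\exp(-\alpha)\le D(\alpha),\qquad\alpha D(\alpha)\le H(\alpha)\le\min\{\alpha,2\},\qquad H(\alpha)\le2\big(1-\exp(-\alpha)\big).\tag{6}$$

The last one holds because $2-H$ interpolates the convex function $2^{1-\alpha}$ linearly between the integers. Below we drop the index $a$ from $\alpha$, $b$, $g$ and $\widetilde g$ when we consider a single direction.

*Small errors.* Consider a time $t$ with $\eta(t)\le1/8$. The Cauchy–Schwarz inequality gives

$$\widetilde g^{\,2}\le\eta H(\alpha)\le\tfrac18\min\{\alpha,2\},\qquad(g-\widetilde g)^2\le\eta\max\{\alpha-1,0\}\le\alpha^2/4,$$

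where we used that $D=1$ on $[0,1)$. Hence $|\widetilde g|\le1/2$ and $g-\alpha\le\widetilde g-\widetilde g^{\,2}\le\ln(1+\widetilde g)$. By (6),

$$F_a\le-(1+\widetilde g)\big(1-\exp(-\alpha)\big)\le-H(\alpha)/4.$$

Summing over $a$, we obtain

$$F(t)\le-\gamma(t)/4\qquad\text{whenever }\eta(t)\le1/8.\tag{7}$$

This proves (5) for $J=0$. Indeed, either $s'=m$ and $c=0$, or $s'\in T_0$, in which case $\gamma(s')=\rho$ and $c=1$.

*Large errors.* Let $J\ge1$. For $j=1,\dots,J$, let $t_j$ be the first time at which $\eta=j/8$, and put $t_{J+1}=s'$. The choice of $s'$ implies that

$$\gamma(s')\le\rho\qquad\text{and}\qquad\gamma(s')-\gamma(t_j)\le\rho16^{-j}\quad\text{for }j=1,\dots,J.\tag{8}$$

If the first inequality failed, $(s,s')$ would contain a point of $T_0$. If the second one failed, $(t_j,s')$ would contain a point $t\in T_j\subseteq T_{J(t)}$. In both cases the phase would have ended earlier.

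We claim that, at all times,

$$\big|\exp(g-2\alpha)-D(\alpha)\big|\le3\exp(\eta/2)\,D(\alpha)\sqrt\alpha.\tag{9}$$

Note that $|g|\le\sqrt{\alpha\eta}\le\alpha+\eta/4$. By (6), both terms on the left of (9) lie in $[0,\exp(\eta/4)D(\alpha)]$, which settles the case $\alpha\ge1$. If $\alpha<1$, then $D(\alpha)=1$, and the left-hand side is at most

$$|g-2\alpha|\exp(\eta/4)\le(2+\sqrt\eta)\sqrt\alpha\,\exp(\eta/4).$$

The claim follows because $2+\sqrt\eta\le3+\eta/4\le3\exp(\eta/4)$.

Except at finitely many times, the derivatives of $F_a$ and $\gamma$ are

$$F_a'=\big[\exp(g-2\alpha)-D(\alpha)\big]b\zeta-2b^2\exp(g-2\alpha),\qquad\gamma'=\sum_ap_aD(\alpha_a)b_a^2.$$

From (9), the Cauchy–Schwarz inequality and $\alpha D(\alpha)\le H(\alpha)$, we find

$$F'\le3\exp(\eta/2)\,|\zeta|\sum_ap_aD(\alpha_a)\sqrt{\alpha_a}\,|b_a|\le3\exp(\eta/2)\,|\zeta|\sqrt\gamma\sqrt{\gamma'}.$$

On $[t_j,t_{j+1}]$ we have $\eta\le(j+1)/8$, and the integral of $\zeta^2$ is at most $1/8$. Another application of the Cauchy–Schwarz inequality, together with (8), yields

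$$F(t_{j+1})-F(t_j)\le3\exp\Big(\frac{j+1}{16}\Big)\cdot\frac1{\sqrt8}\cdot\sqrt\rho\cdot\sqrt{\rho16^{-j}}\le\rho2^{-j}.$$

Since $F(t_1)\le0$ by (7), it follows that $F(s')\le\rho$. Thus $F(s')-2\rho J\le-\rho J\le-\rho c/4$, which is (5). ∎

We draw in advance a separate sequence of pairs $(z_j,\omega_j)$ for the first phase, the second phase and so on, and we call this collection the *seed*. The next lemma controls the total charge, the norm of $v$ and the tracking error at once.

**Lemma 4.3** *Fix $u\in\mathbb B^m$. With probability at least $1-2\delta^2$, Algorithm 4.1 terminates with a total charge of at most $\Lambda$, and*

$$\int_0^mv^2\le(1+\delta)^2,\qquad\Big|\int_0^ma\,(u-v)\Big|\le6\delta\quad\forall\,a\in\mathcal A.$$

**Proof** Condition on the random variables of all earlier phases. This determines the current phase $I$, its charge, and the functions $v$ and $\zeta$ on $I$. Abbreviate $g_a(s')$ and $\alpha_a(s')$ by $g_a$ and $\alpha_a$. By (3) and Lemma 4.1,

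$$\mathbb E\exp\big(\pm(\widehat g_a-g_a)\big)\le\exp(\alpha_a/2).\tag{10}$$

By (10) and Lemma 4.2, the total weight $W'$ after the update satisfies

$$\mathbb E\,W'\le W\Big(1+\sum_ap_a\big[\exp(g_a-2\alpha_a)-1\big]\Big)\le W\exp\Big(\frac\ell2\int_I(u^2-v^2)-\frac{\rho c}4\Big).$$

Let $s_\nu$, $W_\nu$ and $C_\nu$ denote the time, the total weight and the total charge after $\nu$ phases. Then

$$Z_\nu=W_\nu\exp\Big(\frac\ell2\int_0^{s_\nu}(v^2-u^2)+\frac{\rho C_\nu}4\Big)$$

is a non-negative supermartingale with $Z_0=2$. By (10),

$$Z'_\nu=\frac1N\sum_a\exp\Big(\sum_{\text{first }\nu\text{ phases}}\big(g_a-\widehat g_a-\alpha_a/2\big)\Big)$$

is a non-negative supermartingale with $Z_0'=1$. We keep both processes constant after termination. By Ville's maximal inequality, a non-negative supermartingale ever exceeds $\delta^{-2}$ times its initial value with probability at most $\delta^2$. With probability at least $1-2\delta^2$, we therefore have $Z_\nu\le2/\delta^2$ and $Z'_\nu\le1/\delta^2$ for all $\nu$.

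On this event, $\|u\|\le1$ implies that

$$\ln W_\nu+\frac\ell2\int_0^{s_\nu}v^2+\frac{\rho C_\nu}4\le\frac\ell2+\ln\frac2{\delta^2}\le\frac\ell2+\delta\ell.\tag{11}$$

All three terms on the left are non-negative. Hence $C_\nu\le\Lambda$ for all $\nu$. Every phase with $s'<m$ has a charge of at least 1, so the algorithm terminates. Inequality (11) also gives $\int_0^mv^2\le1+2\delta$.

In the rest of the proof, sums run over all phases. Since $\sum\alpha_a=\ell$, the final weights satisfy $\ln w_a=-\ln N+\sum\widehat g_a-3\ell$. From $w_a\le W$, (11) and $\ln(2N/\delta^2)\le\ell$, we obtain $\sum\widehat g_a\le9\ell/2$. The bound on $Z'$ now yields

$$\frac\ell\delta\int_0^ma\,(u-v)=\sum g_a\le\sum\widehat g_a+\frac\ell2+\ln\frac N{\delta^2}\le6\ell.$$

The assertion follows because $\mathcal A=-\mathcal A$. ∎

To bound the number of trajectories for every seed, we *truncate* the algorithm. If ending a phase would raise the total charge above $\Lambda$, we instead retain the current plan $v$ until time $m$ and stop. The *output* of the truncated algorithm is the vector $\psi(u)\in\mathbb R^m$ with

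$$\psi(u)_i=\frac1{1+\delta}\int_{i-1}^iv.$$

**Proposition 4.1** *The map $\psi$ has the following properties.*

*(a) For every seed, $\psi$ is non-anticipative.*

*(b) For every seed, $\psi$ takes its values in a list of at most $2^{6\Lambda+1}$ vectors. The list can be computed, and $\psi$ can be evaluated, in $2^{O(\Lambda)}(mN)^{O(1)}$ operations.*

*(c) For every $u\in\mathbb B^m$, with probability at least $1-2\delta^2$, we have $\psi(u)\in\mathbb B^m$ and $|a^\top(u-\psi(u))|\le7\delta$ for all $a\in\mathcal A$.*

**Proof** Step 2 does not inspect $u$. Whether a phase ends at time $t$, and how the weights are then updated, depends only on the seed and the values of $u$ on $(0,t]$. By induction on the phases, the same is true of $v$ on $(0,t]$. This proves (a).

As for (b), the *message* of a phase with $s'<m$ consists of three items: the number $r=J(s')+1$, the index $i\le16^{r-1}$ with $\gamma(s')=i\rho16^{-(r-1)}$, and the signs $\chi_1,\dots,\chi_r$. Given the seed and the state $(s,w)$, the message determines $s'$ and $\widehat y$, and hence the next state. The seed and the sequence of messages thus determine $\psi(u)$.

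If we write $r$ in unary, a message has a prefix-free encoding with $r+4(r-1)+r\le6r$ bits. The total charge is at most $\Lambda$, so there are at most $2^{6\Lambda+1}$ message sequences. We compute the list by replaying all of them and discarding those that refer to a nonexistent time. In each phase, $v$ is a step function with $O(m+N\ell)$ pieces, and $\gamma$ and $\eta$ are piecewise linear. A replay therefore takes polynomially many operations in $m$, $N$ and $\Lambda$. To evaluate $\psi(u)$, it suffices to inspect in each phase the at most $16^\Lambda$ points of $T_{\lfloor\Lambda\rfloor}$. At most $\Lambda^2$ pairs of the seed affect the output.

On the event of Lemma 4.3, the truncation has no effect. By (3), we then have $\|\psi(u)\|\le1$ and $|a^\top(u-(1+\delta)\psi(u))|\le6\delta$ for all $a\in\mathcal A$. This implies (c). ∎

## 5 Lower and Upper Bounds

A scenario set gives a lower bound if it lies inside $\Xi$. It gives an upper bound if it can follow all points of $\Xi$ simultaneously. We now secure both properties. The following lemma allows us to delete unwanted scenarios without losing non-anticipativity.

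**Lemma 5.1** *For every finite nonempty $S\subseteq\mathbb R^k$, there is a non-anticipative map $\varrho_S:\mathbb R^k\to S$ that fixes each point of $S$.*

**Proof** Among the points of $S$ that share the longest initial segment with $\xi$, let $\varrho_S(\xi)$ be the lexicographically smallest. Suppose that $\xi_{[t]}=\xi'_{[t]}$. If some point of $S$ begins with $\xi_{[t]}$, then so do both images. Otherwise, $\xi$ and $\xi'$ have the same candidates, and their images coincide. ∎

We can now prove the geometric result announced in the introduction. The passage from one point to all points follows Newman's sampling argument [16].

**Theorem 5.1** *Let $\mathcal E=\{\mu+\Sigma u:\|u\|\le1\}\subseteq\mathbb R^k$ be any ellipsoid, let $\sigma_i$ be the norm of the $i$th row of $\Sigma$, and let $\varepsilon,\beta\in(0,1/2]$. A randomised algorithm constructs $S\subseteq\mathcal E$ and non-anticipative maps $\pi_1,\dots,\pi_R:\mathcal E\to S$ with $R,|S|\le\Phi(k,\varepsilon,\beta)$. With probability at least $1-\beta$, every $\xi\in\mathcal E$ satisfies*

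$$|\xi_i-\pi_r(\xi)_i|\le\varepsilon\sigma_i\qquad\forall\,i=1,\dots,k\tag{12}$$

*for at least $(1-\varepsilon^2)R$ indices $r$. The number of operations needed to construct $S$ and to evaluate the maps is polynomial in $\Phi(k,\varepsilon,\beta)$ and the size of $\Sigma$.*

**Proof** We may assume that $m=\operatorname{rank}\Sigma\ge1$. A Cholesky factorisation with its zero columns deleted gives $\Sigma\Sigma^\top=LL^\top$ with $L\in\mathbb R^{k\times m}$, where the first nonzero entries of the columns occur in rows $i_1<\dots<i_m$. The map $u\mapsto\mu+Lu$ is a bijection from $\mathbb B^m$ to $\mathcal E$. Under this bijection, $\xi_{[t]}$ and $(u_j:i_j\le t)$ determine each other. Non-anticipative maps on $\mathbb B^m$ therefore induce non-anticipative maps on $\mathcal E$.

The $i$th row of $L$ has norm $\sigma_i$. Let $\mathcal A$ consist of the normalised nonzero rows of $L$ and their negatives, so that $N\le2k$. Set $\delta=\varepsilon/8$.

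For $u\in\mathbb B^m$, obtain $u^\circ$ by rounding each coordinate towards zero to a multiple of $\delta/\sqrt m$. This map is non-anticipative, it satisfies $\|u-u^\circ\|\le\delta$, and it takes at most $(3m/\delta)^m$ values, all of which lie in $\mathbb B^m$. Draw

$$R=\Big\lceil\frac{m\ln(3m/\delta)+\ln(1/\beta)}{2\delta^4}\Big\rceil$$

independent seeds, and let $\psi_1,\dots,\psi_R$ be the associated maps. Fix a rounded point. By Hoeffding's inequality, the conclusion of Proposition 4.1 (c) fails at this point for more than $3\delta^2R$ seeds with probability at most $\exp(-2\delta^4R)$. By the union bound, with probability at least $1-\beta$ this happens at no rounded point.

Let $U$ consist of the origin and all vectors in the $R$ lists of Proposition 4.1 (b) that belong to $\mathbb B^m$. The maps $u\mapsto\varrho_U(\psi_r(u^\circ))$ are non-anticipative. If seed $r$ does not fail at $u^\circ$, the image of $u$ is $\psi_r(u^\circ)$, and

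$$|a^\top(u-\psi_r(u^\circ))|\le\delta+7\delta=\varepsilon\qquad\forall\,a\in\mathcal A.$$

Since $3\delta^2\le\varepsilon^2$, the set $S=\mu+LU$ and the induced maps satisfy (12) as required. Finally, $|S|\le1+R\,2^{6\Lambda+1}$ and

$$\Lambda=O\big(\varepsilon^{-2}\ln(2k)+\varepsilon^{-3}\ln(2/\varepsilon)\big),$$

which gives the bounds on size and effort. ∎

To convert the absolute errors in (12) into relative errors, we move the scenarios slightly towards the centre.

**Proposition 5.1** *Let $\Xi$ satisfy (A3), and let $\varepsilon,\beta\in(0,1/2]$. Within the size and effort bounds of Theorem 3.1, one can construct $S\subseteq\Xi$ and non-anticipative maps $\pi_1,\dots,\pi_R:\Xi\to S$ such that, with probability at least $1-\beta$, the following holds. For every $\xi\in\Xi$ there are $\lambda_1,\dots,\lambda_R\ge1$ with*

$$\xi\le\lambda_r\,\pi_r(\xi)\quad\forall\,r,\qquad\frac1R\sum_{r=1}^R\lambda_r\le1+\varepsilon.\tag{13}$$

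**Proof** Assumption (A3) implies that $\mu\in\Xi$ and $\sigma\le\kappa\mu$. Put $\theta=\varepsilon/3$ and $h(\xi)=(1-\theta)\xi+\theta\mu$. Apply Theorem 5.1 to $\mathcal E$ with accuracy $\varepsilon'=\theta/(2\kappa)$, and denote the result by $S'$ and $\pi'_1,\dots,\pi'_R$. Define

$$S=\{\mu\}\cup\big\{\xi\in h(S')\cap K:\xi\ge\theta\mu/2\big\},\qquad\pi_r=\varrho_S\circ h\circ\pi'_r.$$

Then $S\subseteq\Xi$, and the maps $\pi_r$ are non-anticipative. Assume that the event of Theorem 5.1 occurs, and fix $\xi\in\Xi$.

If $\pi'_r(\xi)$ satisfies (12) with accuracy $\varepsilon'$, then

$$h(\pi'_r(\xi))=(1-\theta)\xi+\theta(\mu+\Delta)\qquad\text{with }|\Delta_i|\le\frac{\sigma_i}{2\kappa}\le\frac{\mu_i}2.$$

This point lies in $K$ by convexity, and it is at least $(1-\theta)\xi+\theta\mu/2$. It therefore belongs to $S$ and equals $\pi_r(\xi)$. We may take $\lambda_r=1/(1-\theta)$.

For the remaining indices, we use $\xi\le\mu+\sigma\le2\kappa\mu$ and $\pi_r(\xi)\ge\theta\mu/2$, and we take $\lambda_r=4\kappa/\theta$. The average of the $\lambda_r$ is at most

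$$\frac1{1-\theta}+(\varepsilon')^2\,\frac{4\kappa}\theta\le1+2\theta+\theta=1+\varepsilon.\qquad∎$$

**Proof of Theorem 3.1** Take $S$ and $\pi_1,\dots,\pi_R$ from Proposition 5.1, and let $(x,y,\tau)$ be feasible in $\mathcal{SRTN}$. The value $x_j(\pi_r(\xi))$ depends only on $\pi_r(\xi)_{[k_j]}$, and hence only on $\xi_{[k_j]}$. Since $X$ is convex, (2) defines a policy on $\Xi$. On the event of Proposition 5.1, every $\xi\in\Xi$ satisfies

$$M(\overline x(\xi);\xi)\overset{\text{(a)}}\le\frac1R\sum_rM\big(x(\pi_r(\xi));\xi\big)\overset{\text{(b)}}\le\frac1R\sum_r\lambda_r\,M\big(x(\pi_r(\xi));\pi_r(\xi)\big)\overset{\text{(c)}}\le(1+\varepsilon)\tau.$$

Inequality (a) uses (A1), and (b) uses (A2) and (13). Inequality (c) uses (13) and feasibility in $\mathcal{SRTN}$. Choosing an optimal solution gives $\tau^*\le(1+\varepsilon)\tau(S)$, while $\tau(S)\le\tau^*$ holds because $S\subseteq\Xi$. ∎

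## 6 Other Multi-Stage Problems

The construction never refers to the network, and so it applies more widely. We first consider the multi-stage covering problem studied in [23]:

$$\inf_{x(\cdot)}\Big\{\sup_{\xi\in\Xi}\ c^\top x(\xi)\ :\ Ax(\xi)\ge B\xi+b\ \ \forall\,\xi\in\Xi\Big\}.\tag{14}$$

Here $x$ ranges over the policies with values in $\mathbb R^q$. The data $B$ and $b$ are non-negative, while $A$ and $c$ are arbitrary. The restriction of (14) to a finite set $S$ is a linear program.

**Corollary 6.1** *Assume (A3), and let $S$ and $\pi_1,\dots,\pi_R$ satisfy the conclusion of Proposition 5.1. If $x$ is feasible with value $\tau$ in the restriction of (14) to $S$, then $(1+\varepsilon)\overline x$ is feasible in (14) with value at most $(1+\varepsilon)\tau$. In particular, an optimal solution of the linear program yields a $(1+\varepsilon)$-approximation of (14).*

**Proof** By (13) and the convexity of $\lambda\mapsto1/\lambda$, the average of the points $\pi_r(\xi)$ is at least $\xi/(1+\varepsilon)$. Averaging the constraints gives $A\overline x(\xi)\ge B\xi/(1+\varepsilon)+b$, and averaging the costs gives $c^\top\overline x(\xi)\le\tau$. We multiply both inequalities by $1+\varepsilon$ and use $b\ge0$. ∎

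Without sign conditions, we obtain an additive guarantee. Let $\mathcal E$ be any ellipsoid and $X$ any convex set, and consider

$$\inf_{x\in\mathcal X(\mathcal E)}\Big\{\sup_{\xi\in\mathcal E}f_0(x(\xi);\xi)\ :\ f_j(x(\xi);\xi)\le0\ \ \forall\,\xi\in\mathcal E,\ j=1,\dots,p\Big\}.\tag{15}$$

**Corollary 6.2** *Let $f_0,\dots,f_p$ be convex in $x$. Assume that $|f_j(x;\xi)-f_j(x;\xi')|\le\lambda L_j$ whenever $x\in X$, $\lambda\ge0$ and $\xi,\xi'\in\mathcal E$ satisfy $|\xi_i-\xi_i'|\le\lambda\sigma_i$ for all $i$. Let $S$ and $\pi_1,\dots,\pi_R$ satisfy the conclusion of Theorem 5.1. If $x$ is feasible with value $\tau$ in the restriction of (15) to $S$, then all $\xi\in\mathcal E$ satisfy*

$$f_0(\overline x(\xi);\xi)\le\tau+2\varepsilon L_0,\qquad f_j(\overline x(\xi);\xi)\le2\varepsilon L_j\quad\text{for }j=1,\dots,p.$$

**Proof** By convexity, $f_j(\overline x(\xi);\xi)$ is at most the average of the values $f_j(x(\pi_r(\xi));\xi)$. Replacing the second argument with $\pi_r(\xi)$ changes a value by at most $\varepsilon L_j$ if (12) holds, and by at most $2L_j$ otherwise. The average change is at most $(\varepsilon+2\varepsilon^2)L_j\le2\varepsilon L_j$. ∎

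As an example, take any feasible and bounded multi-stage robust linear program in which only the $p$ right-hand sides are uncertain, and these are affine in $\xi\in\mathcal E$. Appending them to $\xi$ as unobserved final coordinates gives an ellipsoid in $\mathbb R^{k+p}$. For fixed $\varepsilon$, a linear program of polynomial size then yields a policy whose worst-case cost does not exceed the optimal value. With high probability, this policy violates each constraint by at most $\varepsilon$ times the range of its right-hand side.

## 7 Conclusion

We have determined how well adaptive resource allocations can be approximated under (A1) and (A2) when the parameters range over a non-negative ellipsoid. If the order of observations is fixed, a random scenario tree of polynomial size achieves any fixed accuracy for any number of stages. If the order depends on the decisions, the factor 2 of static allocations cannot be improved unless $\mathcal P=\mathcal{NP}$.

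Our result concerns computational complexity. The constant in the exponent is far too large for a direct implementation. Moreover, the lower bound $\tau(S)$ is always valid, whereas the upper bound holds only with high probability over the construction.

Two questions remain open. The first is whether a single deterministic non-anticipative map with a range of polynomial size can replace the maps $\pi_1,\dots,\pi_R$. This would remove the averaging in (2) and extend the scenario bound to integer decisions. The second is whether Theorem 5.1 holds for the intersection of a fixed number of ellipsoids, where no common Cholesky factor is available.

## Appendix: Required Cardinality of $S$

Let $Q\in\mathbb N$, $\varepsilon=1/(4\sqrt Q)$, $k\ge16Q$ and $\Xi=\mathrm e+\mathbb B^k$. Assume that $S\subseteq\Xi$ satisfies $\tau^*\le(1+\varepsilon)\tau(S)$ for all instances that obey (A1) and (A2). We show that

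$$|S|\ge2^{-Q}\Big(\frac k{16Q}\Big)^{Q/16}.$$

For a set $P\subseteq\{1,\dots,k\}$ of size $Q$, consider the chain of tasks with durations $\xi_i$, $i\in P$. Its worst-case makespan is $Q+\sqrt Q$, and

$$\frac{Q+\sqrt Q}{1+\varepsilon}\ge Q+\sqrt Q-2Q\varepsilon=Q+\frac{\sqrt Q}2.$$

Hence $S$ contains a point $\mathrm e+u$ with $\sum_{i\in P}u_i\ge\sqrt Q/2$. We say that this point *serves* $P$.

Fix $u\in\mathbb B^k$, and call an index $i$ *large* if $u_i>1/(4\sqrt Q)$. There are at most $16Q$ large indices. If $\mathrm e+u$ serves $P$, then the large indices in $P$ contribute at least $\sqrt Q/4$ to the sum. By the Cauchy–Schwarz inequality, $P$ contains at least $Q/16$ of them.

Now draw the $Q$ elements of $P$ uniformly without replacement. Any specified $\lceil Q/16\rceil$ draws are all large with probability at most $(16Q/k)^{Q/16}$, and there are at most $2^Q$ ways to specify them. One point therefore serves at most a fraction $2^Q(16Q/k)^{Q/16}$ of the sets $P$, which proves the bound. Since $Q/16=1/(256\varepsilon^2)$, the exponent of $k$ in Theorem 3.1 is optimal up to a constant factor for $\kappa=1$.
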